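# Simpler Lower Bounds for Maximizing Agreements with One-Sided Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Burroughs gave a table of seventeen lower bounds for finding a hypothesis that is correct on all examples of one label and on as many as possible of the other. We give a simpler proof of the whole table. Fifteen of the bounds follow from one sample, the adjacency matrix of a graph. This replaces seven reductions and removes the need for MAX CUT and MAX $k$-COLORABLE INDUCED SUBGRAPH. The two bounds for XOR follow from 3SAT by linear algebra, without probabilistically checkable proofs. The only non-approximability result we cite is the one for MAX INDEPENDENT SET, on which the original proof also rests. Five of the bounds become stronger.

**Keywords:** maximizing agreements, one-sided error, heuristic learning, Boolean formulas, approximation

## 1. Introduction

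When no formula of a given class fits a sample, a learner can look for one that fits as many examples as possible. If one kind of mistake is too costly, the learner must confine its mistakes to the other kind. This is the heuristic learning of Pitt and Valiant (1988). Bshouty and Burroughs (2005) studied it through the following problem, called *maximum positive agreement*, for a concept class $C$ and a hypothesis class $H$.

**$\alpha$-Approximation of $C/H$-MPA**

**Input:** Multisets $\mathcal P$ and $\mathcal N$ of positive and negative examples from $\{0,1\}^n$. A function is *feasible* if it is 0 on all of $\mathcal N$. Its *value* is the number of examples in $\mathcal P$ on which it is 1.

**Output:** A feasible $h\in H$ whose value is at least $\alpha$ times that of every feasible $f\in C$.

In *maximum negative agreement*, $C/H$-MNA, a feasible function must be 1 on all of $\mathcal P$, and its value counts the examples in $\mathcal N$ on which it is 0. We omit $H$ when it equals $C$. Throughout, $m$ denotes $|\mathcal P|$ for MPA and $|\mathcal N|$ for MNA. An approximation algorithm runs in polynomial time and need achieve its ratio only for large $n$. A ratio above 1 is read as 1.

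### 1.1. Concept classes

All classes include the constants 0 and 1.

- **Monomial** and **Clause** are the conjunctions and the disjunctions of literals.
- **$k$-term DNF** and **$k$-term MP** are the ORs and the XORs of $k$ monomials. **$k$-clause CNF** consists of the ANDs of $k$ clauses.
- A **Decision List** $(\ell_1,c_1),\dots,(\ell_r,c_r)$ outputs the bit $c_i$ of the first true $\ell_i$. Here $\ell_r=1$ and the other $\ell_i$ are literals.
- A **Halfspace** is $[\sum a_ix_i\ge b]$, and a **Ball** is $[\sum(a_i-x_i)^2\le\theta]$. Balls may also take inputs from $\{0,1,-1\}^n$, but our hard instances are Boolean. Coefficients are represented so that these tests take polynomial time.
- **XOR** consists of the functions $x\mapsto z\cdot x$ over $\mathbb F_2$.
- $\cap^kC$ and $\cup^kC$ are the ANDs and the ORs of $k$ members of $C$.

### 1.2. Previous results

Pitt and Valiant (1988) related Monomial-MPA to MAX INDEPENDENT SET, and Amaldi and Kann (1995) did so for Halfspaces. The main result of Bshouty and Burroughs (2005) is their Table 1, which extends these bounds to many classes.

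Their proof has three branches. The first starts from MAX INDEPENDENT SET and, for $k$-fold classes, passes through MAX $k$-COLORABLE INDUCED SUBGRAPH (their Theorems 13, 15, 19 and 25). The second starts from MAX CUT and analyzes the form of an optimal formula (Theorems 21, 22 and 26). For $k$-term DNF it also uses the edge counts of the hard MAX CUT instances. The third (Theorems 29 and 30) imports a lower bound for XOR with two-sided error from Bshouty and Burroughs (2002).

Later work used Label Cover to show that it is hard even to weakly learn 2-term DNF by DNF with a constant number of terms (Khot & Saket, 2008), or by functions of a constant number of halfspaces (Ghoshal & Saket, 2019). For fixed $k$, this already excludes every constant ratio for $k$-term-DNF-MNA.

The XOR problems are close to the nearest codeword problem. OpenAI (2026) proved a polynomial gap for that problem directly from 3SAT, and Song (2026) raised the gap to $n^{1-\epsilon}$; see also Gao (2026). These proofs recover an assignment by reconstructing the roots behind a sequence of power sums.

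### 1.3. Our results

**Theorem 1.** *Let $0<\gamma,\delta<1$ be constants, and let $k=k(n)$ be computable in polynomial time.*

1. *Unless P = NP, none of the following is approximable within $n^{\gamma-1}$ or within $m^{\gamma-1}$:*
   - *Monomial-MPA and Clause-MNA;*
   - *$C/H$-MPA and $C/H$-MNA for $C,H\in\{$Decision List, Halfspace, Ball$\}$;*
   - *2-term-MP-MNA;*
   - *$k$-term-DNF-MNA and $k$-clause-CNF-MPA, for $2\le k\le n/2$.*
2. *Let $1\le k\le n^{1-\delta}$. Unless P = NP, none of $k$-term-DNF-MPA, $k$-clause-CNF-MNA, $\cap^k$Halfspace-MNA and $\cap^k$Ball-MNA is approximable within $(n/k)^{\gamma-1}$ or within $(m/k)^{\gamma-1}$.*
3. *Unless NP = RP, neither XOR-MNA nor XOR-MPA is approximable within $\frac12+n^{-1/50}$.*

Table 1 compares this with the original statement. In every row our ratio is at least as strong and our complexity assumption is no stronger. The range of $k$ in part 2 is that of the original proof (its Corollary 14).

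*Table 1.* The seventeen bounds. Here $c>0$ is a small constant, and (\*) stands for NP $\not\subseteq$ RTIME$(n^{O(\log\log n)})$.

| Problems | Bshouty and Burroughs | Theorem 1 |
|---|---|---|
| Monomial-MPA; Clause-MNA; MPA and MNA for Decision List, Halfspace, Ball | $n^{\gamma-1}$, $m^{\gamma-1}$; ZPP ≠ NP | same ratios; P ≠ NP |
| The four problems of part 2 | $(n/k)^{\gamma-1}$, $(m/k)^{\gamma-1}$; ZPP ≠ NP | same ratios; P ≠ NP |
| 2-term-DNF-MNA; 2-term-MP-MNA | $16/17+\gamma$; P ≠ NP | $n^{\gamma-1}$; P ≠ NP |
| $k$-term-DNF-MNA, even $k<n^{1-\delta}$ | $21/22+\gamma$; P ≠ NP | $n^{\gamma-1}$; P ≠ NP |
| XOR-MNA | $1/2+2^{-(\log n)^c}$; (\*) | $1/2+n^{-1/50}$; NP ≠ RP |
| XOR-MPA | $2/3+2^{-(\log n)^c}$; (\*) | $1/2+n^{-1/50}$; NP ≠ RP |

The main simplification is to give each vertex of a graph two variables instead of one. A single sample then serves every class except XOR, and each feasible hypothesis directly colors the vertices it accepts. We never need to examine the form of an optimal hypothesis.

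Our XOR section is longer than the two original XOR reductions, because it proves the kind of gap that they import. It uses the code of OpenAI (2026), but one determinant comparison replaces the reconstruction of roots.

Section 2 collects two standard facts. Section 3 proves parts 1 and 2, and Section 4 proves part 3.

## 2. Preliminaries

### 2.1. General facts about MNA and MPA

Exchanging the labels and negating every function turns an MNA problem into an MPA problem with the same $n$, $m$ and values. Negation exchanges Clause with Monomial, and $k$-clause CNF with $k$-term DNF. The following well-known facts handle the other classes.

**Lemma 2.** *On $\{0,1\}^n$ we have Monomial $\subseteq$ Decision List $\subseteq$ Halfspace $=$ Ball. The last three classes are closed under negation.*

**Proof:** The monomial $\ell_1\cdots\ell_r$ is the list $(\bar\ell_1,0),\dots,(\bar\ell_r,0),(1,1)$. A decision list equals $[\sum_i(2c_i-1)2^{-i}\ell_i\ge0]$, since the first nonzero term outweighs all later ones together. As $x_i^2=x_i$, a ball equals $[\sum(2a_i-1)x_i\ge\sum a_i^2-\theta]$, and every halfspace has this form.

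To negate a list, flip its output bits. The negation of a halfspace is a strict linear inequality, which on a finite domain can be made weak by moving the threshold. $\square$

### 2.2. The source of non-approximability

**Theorem 3** (Håstad, 1996; Zuckerman, 2007). *Let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm finds, in every graph $(V,E)$, an independent set of at least $|V|^{\epsilon-1}$ times the maximum size.*

Bshouty and Burroughs use Håstad's version, which assumes ZPP ≠ NP. The weaker assumption is due to Zuckerman.

## 3. Negative results

Let $G=(V,E)$ be a simple graph, and let $I$ be a maximum independent set in $G$. As in Pitt and Valiant (1988), vertices give the examples that are counted, and edges give the examples that must be respected.

**Notation 1.** Take variables $x_u$ and $y_u$ for each $u\in V$. Let $\langle u,v\rangle$ be the point with $x_u=y_v=1$ and all other variables 0. The MPA instance $S_G$ is
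$$\mathcal P=\{\langle u,u\rangle \mid u\in V\},\qquad \mathcal N=\{\langle u,v\rangle,\langle v,u\rangle\mid \{u,v\}\in E\}.$$
We say that $h$ *accepts* the vertex $u$ if $h\langle u,u\rangle=1$.

The monomial and the 2-clause CNF
$$\bigwedge_{u\notin I}\bar x_u\bar y_u\qquad\text{and}\qquad\Big(\bigvee_{u\in I}x_u\Big)\wedge\Big(\bigvee_{u\in I}y_u\Big)\tag{1}$$
are each 1 on $\langle u,v\rangle$ exactly when $u,v\in I$. So both are feasible and have value $|I|$. It remains to turn feasible hypotheses back into independent sets.

### 3.1. Halfspaces and their unions

The next proof uses the classical asummability property of threshold functions (Elgot, 1961).

**Lemma 4.** *A feasible union of $t$ halfspaces gives a proper $t$-coloring of the vertices it accepts.*

**Proof:** Color $u$ by the first of the halfspaces that contains $\langle u,u\rangle$. As real vectors,
$$\langle u,u\rangle+\langle v,v\rangle=\langle u,v\rangle+\langle v,u\rangle .$$
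A halfspace containing both points on the left therefore contains one on the right. By feasibility, vertices of the same color are not adjacent. $\square$

### 3.2. Functions of two monomials

The next proof is the rectangle argument of communication complexity (see Kushilevitz & Nisan, 1997).

**Lemma 5.** *A feasible Boolean function $h$ of two monomials $M_1,M_2$ gives a proper 4-coloring of the vertices it accepts.*

**Proof:** Separating the $x$-literals from the $y$-literals gives $M_i\langle u,v\rangle=a_i(u)b_i(v)$, where $a_i,b_i:V\to\{0,1\}$. Color $u$ by $(b_1(u),b_2(u))$. If accepted vertices $u$ and $v$ have the same color, then $M_i\langle u,v\rangle=M_i\langle u,u\rangle$ for both $i$. Hence $h\langle u,v\rangle=1$, and $u$ and $v$ are not adjacent. $\square$

The lemma covers 2-clause CNF and the negations of 2-term MPs.

### 3.3. CNF with more clauses

Extra clauses can be used up by padding. For $2\le k\le2|V|$, add variables $w_1,\dots,w_{2|V|}$, all set to 1 in the examples of $S_G$. For each positive example and each $1\le j\le k-2$, add the negative example obtained from it by setting $w_j=0$. Call this instance $S_{G,k}$. The CNF in (1), conjoined with $w_1\wedge\dots\wedge w_{k-2}$, is a feasible $k$-clause CNF of value $|I|$.

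**Lemma 6.** *Let $h$ be a $k$-clause CNF that is feasible for $S_{G,k}$ and has nonzero value. Setting every $w_j=1$ turns $h$ into a 2-clause CNF that is feasible for $S_G$ and has the same value.*

**Proof:** Fix a positive example on which $h$ is 1. For each $j\le k-2$, setting $w_j=0$ in this example falsifies some clause. That clause contains the literal $w_j$, and it contains no literal $w_i$ with $i\ne j$. These $k-2$ clauses are therefore distinct, and all of them disappear under the substitution. The outputs on the examples of $S_G$ are unchanged. $\square$

### 3.4. Proof of Theorem 1, parts 1 and 2

Write each problem as an MPA problem, as in Section 2.1. Put $t=1$ for part 1 and $t=k$ for part 2. By Lemma 2, each problem falls into one of three cases.

- The concept class contains Monomial, and the hypothesis class lies in $\cup^t$Halfspace. Use $S_G$ and Lemma 4.
- The class consists of the functions $1\oplus M_1\oplus M_2$. It contains Monomial, by taking $M_2=1$. Use $S_G$ and Lemma 5.
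- The class is $k$-clause CNF. Use $S_{G,k}$ and Lemmas 6 and 5.

In each case the optimum is at least $|I|$, and $m=|V|\le n\le4|V|$. Since $m\le n$, an algorithm with either of the stated ratios returns a hypothesis of value at least $(n/t)^{\gamma-1}|I|$. The lemmas color its accepted vertices, in polynomial time, with at most $4t$ colors. As $n/t\ge n^\delta$, the largest color class is an independent set of size at least
$$\frac{(n/t)^{\gamma-1}}{4t}\,|I|=\frac{(n/t)^{\gamma}}{4n}\,|I|\ge\frac{|V|^{\gamma\delta-1}}{16}\,|I| .$$
This exceeds $|V|^{\gamma\delta/2-1}|I|$ for large graphs, and small graphs can be solved exactly. By Theorem 3, P = NP. $\square$

Keeping the best of $t$ components also appears in Theorem 8 of Bshouty and Burroughs (2005). The last display shows that this step already gives the full bound $(n/k)^{\gamma-1}$, so no intermediate coloring problem is needed.

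## 4. XOR

For XOR, the examples that must be respected are linear equations. We first encode 3SAT in linear equations, with a gap in the Hamming weight $|z|$ of their solutions. We then measure this weight with random examples.

### 4.1. A gap in Hamming weight

Let $\varphi$ be a 3CNF. By repeating clauses and adding unused variables, assume that it has $s$ variables and $s$ clauses, where $s$ is a large power of 4. Put
$$q=128s^{10},\qquad L=2s^5,\qquad n=3sq^2,\qquad d=sq .$$

**Lemma 7.** *In polynomial time one can construct equations for a subspace $U\subseteq\mathbb F_2^n$, and a vector $\lambda$, with the following properties.*

1. *If $\varphi$ is satisfiable, some $z\in U$ has $\lambda\cdot z=1$ and $|z|=d$.*
2. *Otherwise, every $z\in U$ with $\lambda\cdot z=1$ has $|z|>sd/2$.*

The construction is a reduced form of the one in OpenAI (2026). The tables, their power sums, the divisibility condition and the use of Hankel determinants all come from there. What we add is Lemma 8 and its use in place of reconstruction.

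Let $F$ be the field with $q$ elements, which has characteristic 2. Fix distinct $a_1,\dots,a_s\in F$. A *table* $A$ assigns a set $A(p)\subseteq F$ to each $p\in F$, and is stored as $q^2$ bits. For $b\in\{0,1\}$, we say that $A$ *asserts* $x_i=b$ if, for every $0\le j<4L$, the function
$$p\longmapsto\sum_{w\in A(p)}(w+b)^j\tag{2}$$
is given by a polynomial in $F[X]$ that has degree at most $sj$ and is divisible by $(X+a_i)^j$. Here $0^0=1$.

The function (2) is $\mathbb F_2$-linear in the bits of $A$, and it is required to lie in an explicit subspace. Gaussian elimination therefore expresses the condition as homogeneous linear equations over $\mathbb F_2$.

We first show that sparse tables with opposite assertions rarely meet.

**Lemma 8.** *Let $A$ assert $x_i=0$ and let $B$ assert $x_i=1$. Let $R$ be the set of $p$ with $|A(p)|,|B(p)|\le s^2$. Then $A(p)\cap B(p)\ne\emptyset$ for at most $16s^8$ points $p\in R$.*

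**Proof:** Let $f\in F[W]$ have degree less than $4L$. Expanding $f$ in powers of $W$, and then in powers of $W+1$, gives polynomials $A[f],B[f]\in F[X]$ of degree at most $s\deg f$ with
$$A[f](p)=\sum_{w\in A(p)}f(w),\qquad B[f](p)=\sum_{w\in B(p)}f(w).$$
Both depend linearly on $f$. Put $\pi=(X+a_i)^L$. Since $L$ is a power of 2, we have $(W+1)^L=W^L+1$, and the same expansions show that
$$W^L\mid f\ \Rightarrow\ \pi\mid A[f],\qquad (W^L+1)\mid f\ \Rightarrow\ \pi\mid B[f].\tag{3}$$

Let $g$ and $h$ be the largest values of $|A(p)|$ and $|B(p)|$ on $R$. We may assume that $R$ is nonempty and that $g,h\ge1$. Define
$$\Delta_A=\det\big(A[W^{\mu+\nu}]\big)_{0\le\mu,\nu<g},\qquad \Delta_B=\det\big(B[W^{\mu+\nu}]\big)_{0\le\mu,\nu<h}.$$
At a point with $|A(p)|=g$, the value $\Delta_A(p)$ is the square of the Vandermonde determinant of $A(p)$. Thus $\Delta_A\neq0$. Also $\deg\Delta_A\le sg(g-1)<L/2$. The same holds for $\Delta_B$, so $\pi$ does not divide $\Delta_A\Delta_B$.

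Now let $f_1,\dots,f_{g+h}$ be the polynomials $(W^L+1)W^\mu$ for $0\le\mu<g$, followed by $W^LW^\mu$ for $0\le\mu<h$. Each has degree less than $2L$. Define
$$\Gamma=\det\big(A[f_\mu f_\nu]+B[f_\mu f_\nu]\big)_{1\le\mu,\nu\le g+h}.$$
Modulo $W^L$ the list is $1,W,\dots,W^{g-1},0,\dots,0$. Modulo $W^L+1$ it is $0,\dots,0,1,W,\dots,W^{h-1}$. By (3), the matrix is block diagonal modulo $\pi$, and $\Gamma\equiv\Delta_A\Delta_B\pmod\pi$. Hence $\Gamma\ne0$. Its degree is at most $2s^2\cdot4sL=16s^8$.

At any point $p$, the matrix is a linear combination of the matrices $(f_\mu(w)f_\nu(w))$ for $w\in A(p)\cup B(p)$, each of rank at most one. If $p\in R$ and the two sets meet, their union has fewer than $g+h$ elements. Every such $p$ is therefore a root of $\Gamma$. $\square$

**Proof of Lemma 7:** A vector $z$ consists of one table $A_\ell$ for each of the $3s$ literal occurrences $\ell$. It lies in $U$ if

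- each $A_\ell$ asserts the value that makes $\ell$ true, and
- the bitwise XOR of the three tables of a clause is the same table $T$ for every clause.

By the case $j=0$ of (2), the parity of $|T(p)|$ does not depend on $p$. Choose $\lambda$ so that $\lambda\cdot z$ is the parity of $|T(0)|$.

Suppose $\varphi$ has a satisfying assignment. Let $Q\in F[X]$ have degree less than $s$ and take the assigned value of $x_i$ at each $a_i$. In each clause, give one true literal the table $p\mapsto\{Q(p)\}$, and give the other two the empty table. The polynomials required in (2) are $(Q+b)^j$ and 0. This gives $z\in U$ with $\lambda\cdot z=1$ and $|z|=d$.

Conversely, suppose $z\in U$ has $\lambda\cdot z=1$ and $|z|\le sd/2=s^2q/2$. Then at least $q/2=64s^{10}$ points $p$ satisfy $\sum_\ell|A_\ell(p)|\le s^2$. There are at most $(3s/2)^2$ pairs of opposite literal occurrences. By Lemma 8, the tables of some such pair meet at no more than $36s^{10}$ of these points.

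Choose a point $p$ at which no opposite pair meets. Since $|T(p)|$ is odd, there is some $w\in T(p)$. Every clause has a literal $\ell$ with $w\in A_\ell(p)$, and no two of these literals are opposite. Making them all true satisfies $\varphi$. $\square$

### 4.2. Proof of Theorem 1, part 3

We measure weight by sparse random parities, as in Kushilevitz, Ostrovsky, and Rabani (2000). Put $\epsilon=s^{-1/2}<1/8$. Let $r\in\mathbb F_2^n$ have independent entries, each equal to 1 with probability $\epsilon/d$. Then
$$\Pr[r\cdot z=0]=\tfrac12+\tfrac12(1-2\epsilon/d)^{|z|}.$$
This is always at least $1/2$. It is at least $1-\epsilon$ when $|z|=d$, and at most $\frac12+\frac12e^{-1/\epsilon}\le\frac12+\epsilon$ when $|z|>sd/2$.

Draw $m=ns$ independent copies $r_1,\dots,r_m$. By Hoeffding's inequality and a union bound, the observed frequencies are within $\epsilon$ of these probabilities for all $z$, except with probability $2^n\cdot2e^{-2n}<1/3$. Assume that they are.

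Write $U=\{z\mid c\cdot z=0\text{ for all }c\in K\}$, and include the zero vector in $K$. The two instances are
$$\begin{aligned}
\text{MNA:}&\quad \mathcal P=\{\lambda+c\mid c\in K\},&&\mathcal N=\{r_1,\dots,r_m\};\\
\text{MPA:}&\quad \mathcal N=K,&&\mathcal P=\{\lambda+r_1,\dots,\lambda+r_m\}.
\end{aligned}$$
The constant 1 has value 0 in the first and is infeasible in the second. In both, each $z\in U$ with $\lambda\cdot z=1$ is feasible, and its value is the number of $j$ with $r_j\cdot z=0$. The only other feasible XORs occur in the MPA instance and have $z\in U$ and $\lambda\cdot z=0$. Their value is the number of $j$ with $r_j\cdot z=1$, which is at most $(\frac12+\epsilon)m$.

By Lemma 7, both optima are at least $(1-2\epsilon)m$ if $\varphi$ is satisfiable, and at most $(\frac12+2\epsilon)m$ if it is not. A $(\frac12+4\epsilon)$-approximation distinguishes these cases, because
$$(\tfrac12+4\epsilon)(1-2\epsilon)>\tfrac12+2\epsilon .$$
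Since $n=O(s^{21})$, we have $4\epsilon\le n^{-1/50}$ for large $s$. An algorithm with the stated ratio would thus give NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). $\square$

Both problems have $\frac12$-approximation algorithms (Bshouty & Burroughs, 2005, Theorem 27), so the constant $\frac12$ is optimal for each.
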